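\documentclass[hidelinks]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\myspan}{span}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}

\title{An Effective Eigengap Governs the Noisy Riemannian Steepest Descent Flow at Every Noise Level, for Fixed Block Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

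\begin{document}
\maketitle

\begin{abstract}
We consider steepest descent in continuous time, with isotropic noise, for the block Rayleigh quotient of a symmetric $n\times n$ matrix on the Grassmann manifold $\Gr(n,k)$. We determine its exponential rate of convergence to equilibrium for every matrix and every noise level $\tau$, up to a factor that depends only on $k$. The rate is given by an explicit effective eigengap. The noise lifts $\lambda_{k+1}$ to the root $\lambda_*$ of a secular equation, and the effective eigengap is the distance from $\lambda_*$ to the nearest of $\lambda_1,\dots,\lambda_k$ plus an explicit width. In particular, the rate is at least $c_k\sqrt{\tau\delta}$ in every dimension, where $\delta=\lambda_k-\lambda_{k+1}$, and this order is attained. The proof uses coordinates in which the block Rayleigh quotient is a convex quadratic.
\end{abstract}

\paragraph{Keywords:} Block Rayleigh quotient, Grassmann manifold, Langevin diffusion, Spectral gap, Matrix Bingham distribution

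\section{Introduction}

Let $A\in\R^{n\times n}$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, let $1\le k<n$, and put $\delta=\lambda_k-\lambda_{k+1}$. The dominant invariant subspaces of dimension $k$ are the minimizers on $\Gr(n,k)$ of
\[
 f(\c X)=-\Tr(X^TAX),\qquad \cX=\myspan(X),\quad X^TX=I_k .
\]
Alimisis and Vandereycken \cite{AV} showed that $f$ has a weak form of strong convexity with modulus proportional to $\delta$. They deduced that Riemannian steepest descent, started within distance $\pi/2$ of the minimizer, converges at a rate proportional to $\delta$. One of their reasons for studying this method is its robustness to inexact products with $A$, and they propose a noisy version as future work.

We study the noisy version in continuous time,
\begin{equation}\label{eq:sde}
 d\cX_t=-\grad f(\cX_t)\,dt+2\sqrt{\tau}\,dB_t ,
\end{equation}
where $B_t$ is Brownian motion on $\Gr(n,k)$ and $\tau>0$. Formally, this is the limit of steepest descent with a small step $\eta$ when the entries of $AX$ carry independent Gaussian errors of variance $\tau/\eta$. From every start, the law of $\cX_t$ converges to the Gibbs measure $\mu\propto e^{-f/(2\tau)}$. The exponential rate $\rho$ of this convergence is the spectral gap of the generator. Our question is which quantity takes over the role of $\delta$.

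The answer is the following. Let $\lambda_*>\lambda_{k+1}$ be the unique solution of
\begin{equation}\label{eq:secular}
 \sum_{j>k}\frac{\tau}{\lambda_*-\lambda_j}=1,
\end{equation}
and define the \emph{width} $w$ and the \emph{effective eigengap} $\delta_\tau$ by
\begin{equation}\label{eq:effective}
 w=\Big(\sum_{j>k}\frac1{(\lambda_*-\lambda_j)^2}\Big)^{-1/2},\qquad
 \delta_\tau=w+\min_{i\le k}|\lambda_i-\lambda_*| .
\end{equation}
We prove that
\[
 c_k\,\delta_\tau\le\rho\le C_k\,\delta_\tau
\]
for all $n$, $A$ and $\tau$, with constants that depend only on $k$ (Theorem~\ref{thm:main}). No eigengap is assumed, and eigenvalues may be repeated or spread over any number of scales.

As $\tau\to0$ we have $\delta_\tau\to\delta$, in agreement with the noiseless rate of \cite{AV}. For fixed $k$, the rate stays of order $\delta$ as long as $\sum_{j>k}\tau/(\lambda_k-\lambda_j)$ is bounded by a constant less than one, and it is never below order $\sqrt{\tau\delta}$ (Corollary~\ref{cor:gap}). As the noise grows, $\lambda_*$ passes each wanted eigenvalue in turn, and the rate can collapse at each passage (Section~\ref{sec:example}).

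The result has three limitations. It concerns continuous time. It determines the rate, but not the length of the initial transient. Finally, our constants deteriorate quickly with $k$, although we obtain a polynomial dependence in the lower bound when $\lambda_k$ lies well above $\lambda_*$.

The proof starts from the fact that $f$ is a convex quadratic on a convex set when a subspace is described by the sines of its principal angles with a minimizer. All non-convexity then sits in the volume element. Multiplying $\mu$ by a determinant makes it log-concave, and the Brascamp--Lieb inequality gives the correct rate at typical points. We control the atypical points with explicit vector fields built from the resolvent of $A$. Equation \eqref{eq:secular} is what makes the dimension cancel in their divergences.

\section{Related work}

Convexity-like properties of the Rayleigh quotient were established in \cite{ADVA} for $k=1$ and in \cite{AV} for all $k$, and were used for local acceleration in \cite{AVV}. The analyses of the noisy power method in \cite{HP,BDWY} bound the error when the noise is small compared with an eigengap. They do not address convergence to a stationary law.

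The measure $\mu$ is the matrix Bingham distribution, which also underlies private principal component analysis \cite{CSS}. Efficient samplers are known for $k=1$ \cite{KGM,GLLR,Power} and for the complex analogue \cite{LMV}. They do not use the dynamics \eqref{eq:sde}. Secular equations such as \eqref{eq:secular} are familiar from the static theory. They tune the sampler of \cite{KGM} and locate the transition of the spherical spin glass \cite{KTJ}.

For the dynamics, the Bakry--\'Emery criterion \cite{BGL} gives a positive rate when $\lambda_1-\lambda_n<(n-2)\tau$, that is, for large noise. The closest earlier results concern small noise. Li and Erdogdu \cite{LE} prove logarithmic Sobolev inequalities on products of spheres. Capel et al.\ \cite{Capel} extend them to a class of manifolds that includes Grassmannians. They assume isolated critical points, a non-degenerate minimizer, and a noise level polynomially small in the dimension and the non-degeneracy parameters. Moitra and Risteski \cite{MR} treat matrix factorization near the minimizers, and Gheissari, Grant and Yu \cite{GGY} study spiked random matrices on the sphere. We are not aware of matching upper and lower bounds for all matrices and noise levels, even for $k=1$.

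Our general tools are standard. Combining a local Poincar\'e inequality with drift estimates is the Lyapunov method \cite{BBCG}, and the volume element in our coordinates is the classical density of a block of a random orthogonal matrix \cite{Eaton}.

\section{Geometry of the Grassmann manifold and the Gibbs measure}\label{sec:background}

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The letters $c,C$ denote positive absolute constants, and $c_k,C_k$ may depend on $k$. Their values can change from line to line.

\paragraph{Riemannian structure.}
The Stiefel manifold $\St(n,k)=\{X: X^TX=I_k\}$ carries the Frobenius metric, and $\Gr(n,k)$ carries the quotient metric, as in \cite{AV}. A function on $\Gr(n,k)$ and its pull-back to $\St(n,k)$ have gradients of the same norm. We take $A$ diagonal, write $P=XX^T$, and denote by $X_\alpha$ the first $k$ rows of $X$ and by $X_\beta$ the remaining ones.

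\paragraph{Gibbs measure.}
Put $m_i=\lambda_i/\tau$ and $M=A/\tau=\diag(M_\alpha,M_\beta)$. The probability measure $\mu$ has density proportional to $e^{-V}$, where
\[
 V=\tfrac12\big(\Tr M_\alpha-\Tr(X^TMX)\big).
\]
We use the same letter for its lift to $\St(n,k)$. For Lipschitz $h$ let
\[
 \cE(h)=\int\|\grad h\|^2\,d\mu,\qquad \gap(\mu)=\inf_g\frac{\cE(g)}{\Var_\mu(g)},
\]
where $g$ ranges over the non-constant smooth, or equivalently Lipschitz, functions on $\Gr(n,k)$. The generator of \eqref{eq:sde} is $2\tau(\Delta-\langle\grad V,\grad\,\cdot\,\rangle)$, so $\rho=2\tau\gap(\mu)$.

For a Lipschitz vector field $v$, let $\dv_\mu v=\dv v-dV[v]$. Integration by parts gives $\int h^2\dv_\mu v\,d\mu=-2\int h\,dh[v]\,d\mu$, and hence
\begin{equation}\label{eq:ibp}
 \cE(h)\ge\int h^2\big(\dv_\mu v-\|v\|^2\big)\,d\mu .
\end{equation}
If a field on an open subset of $\R^{n\times k}$ preserves $X^TX$, its divergence on $\St(n,k)$ equals its Euclidean divergence. This is because Lebesgue measure factors into the invariant measure on $\St(n,k)$ and a measure in $X^TX$.

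\paragraph{Sine coordinates.}
A subspace with invertible $X_\alpha$ has exactly one orthonormal basis whose top block is positive definite. Up to a null set, $\Gr(n,k)$ is therefore parametrized by
\[
 \cX(Z)=\myspan\begin{bmatrix}S^{1/2}\\ Z\end{bmatrix},\qquad S=I_k-Z^TZ,\qquad Z\in\R^{(n-k)\times k},\ \|Z\|_2<1 .
\]
The matrix $S$ is the leading $k\times k$ block of $P$. We denote the columns of $Z$ by $Z_i$ and put $d_i=((S^{-1})_{ii})^{-1/2}$. If $S=L^TL$, then $d_i$ is the distance from the $i$th column of $L$ to the span of the others. In particular $d_i^2\le S_{ii}$.

\begin{lemma}\label{lem:coords}
\begin{enumerate}
\item[(a)] We have $V=\frac12\sum_{i\le k}Z_i^T(m_iI-M_\beta)Z_i$ and $d\mu\propto e^{-V}(\det S)^{-1/2}\,dZ$.
\item[(b)] Let $\tilde\mu$ be the law of $\left[\begin{smallmatrix}L\\ Z\end{smallmatrix}\right]\in\St(n,k)$ with density proportional to $e^{-V(Z)}$. Then $\cX(Z)$ has law $\mu$.
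\item[(c)] Let $\dot Z$ be a variation of $Z$. If $S=L^TL$ and $\dot S=L^T\dot L+\dot L^TL$, the squared speed of $\cX(Z)$ is at most $2\|\dot L\|^2+\|\dot Z\|^2$. In particular, the map in (b) is $\sqrt2$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
The formula for $V$ follows from $\Tr(X^TMX)=\Tr(M_\alpha S)+\Tr(Z^TM_\beta Z)$. For uniformly distributed $X\in\St(n,k)$, the block $X_\beta$ has density proportional to $\det(I-X_\beta^TX_\beta)^{-1/2}$ on $\{\|X_\beta\|_2<1\}$ \cite[Ch.~7]{Eaton}. The coordinate of $\myspan(X)$ is $X_\beta O^T$, where $O$ is the orthogonal polar factor of $X_\alpha$. By invariance, $O$ is independent of $X_\beta$, so $X_\beta O^T$ has the same law as $X_\beta$. This proves (a) and (b).

For (c), orthogonal changes of basis reduce to $L=\diag(c_1,\dots,c_k)$ with $c_i>0$. The derivative of $S^{1/2}$ then has entries $(c_i\dot L_{ij}+c_j\dot L_{ji})/(c_i+c_j)$, whose squares are at most $\dot L_{ij}^2+\dot L_{ji}^2$.
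\end{proof}

\paragraph{Secular equations.}
Put $z_*=\lambda_*/\tau$, $\sigma=w/\tau$ and
\[
 D=\delta_\tau/\tau=\sigma+\min_{i\le k}|m_i-z_*| .
\]
The numbers $a_j=z_*-m_j$, $j>k$, satisfy $\sum a_j^{-1}=1$ and $\sum a_j^{-2}=\sigma^{-2}$. Hence
\begin{equation}\label{eq:sigma}
 1\le\sigma\le a_{k+1}\le\sigma^2 .
\end{equation}
For $z>m_{k+1}$ let $s(z)=1-\sum_{j>k}(z-m_j)^{-1}$. For $i\le k$ let $\omega_i>0$ be the unique solution of $1/\omega_i=s(m_i+\omega_i)$. Then $m_1+\omega_1\ge\dots\ge m_k+\omega_k>z_*$.

\begin{lemma}\label{lem:scalar}
\begin{enumerate}
\item[(a)] For $\Gamma>0$ and $s=s(z_*+\Gamma)$,
\[
 \frac{\Gamma}{\sigma(\sigma+\Gamma)}\le s\le\frac{\Gamma}{\sigma^2},\qquad \sum_{j>k}(a_j+\Gamma)^{-2}\le\frac s\Gamma .
\]
\item[(b)] We have $\omega_i\le2\sigma+|m_i-z_*|$.
\item[(c)] If $m_i-z_*\le K\sigma$ with $K\ge0$, then $D\le(K+2)^2\omega_i$.
\end{enumerate}
\end{lemma}

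\begin{proof}
Part (a) follows from $s=\Gamma\sum_j1/(a_j(a_j+\Gamma))$ and $a_j\ge\sigma$. For $\omega=2\sigma+|m_i-z_*|$ it gives $s(m_i+\omega)\ge2/(3\sigma)\ge1/\omega$, which proves (b). It also gives $\sigma^2\le\omega_i(\omega_i+m_i-z_*)$. Under the hypothesis of (c) this implies $\sigma\le(K+1)\omega_i$, and $|m_i-z_*|\le\max\{\omega_i,K\sigma\}$ completes the proof.
\end{proof}

\section{Convexity-like properties of the Gibbs measure}

\subsection{Convexity after reweighting}

The factor $(\det S)^{-1/2}$ prevents $\mu$ from being log-concave in $Z$. We therefore consider the probability measure $\nu\propto\det(S)\,\mu$. Its density is proportional to $e^{-\Phi}$ with $\Phi=V-\frac12\log\det S$, and two differentiations give
\begin{equation}\label{eq:hess}
 \Phi''[\dot Z]=\sum_{i\le k}\dot Z_i^T(m_iI-M_\beta)\dot Z_i+\Tr(S^{-1}\dot Z^T\dot Z)+\tfrac12\|S^{-1/2}\dot SS^{-1/2}\|^2 .
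\end{equation}
All three terms are non-negative, and the second is positive definite. Put $|dG|_*=\sup\{dG[\dot Z]:\Phi''[\dot Z]\le1\}$. The Brascamp--Lieb inequality \cite{BL,BobL} holds for every probability density proportional to $e^{-\Phi}$ on an open convex set on which $\Phi''$ is positive definite. It states that bounded, locally Lipschitz $G$ satisfy
\begin{equation}\label{eq:BL}
 \Var_\nu(G)\le\int|dG|_*^2\,d\nu .
\end{equation}

\subsection{Two drift estimates}

The first estimate expresses that the dynamics increases small singular values of the leading rows of $X$.

\begin{tcolorbox}
\begin{proposition}[Repulsion]\label{prop:push}
Let $1\le r\le k$, and assume $k=1$ or $n>2k$. Let $z>m_{r+1}$ and $0<s_1\le1-\sum_{j>r}(z-m_j)^{-1}$. Let $u\colon[0,1]\to[0,1]$ be Lipschitz, piecewise smooth, linear near $0$, and zero on $\{0\}\cup[s_1,1]$. Denote by $t_1,\dots,t_r$ the eigenvalues of the leading $r\times r$ block of $P$. Then $\cE(h)\ge\int Uh^2\,d\mu$ for every Lipschitz $h$ on $\St(n,k)$, where
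\begin{multline*}
 U=\sum_{i}\Big(2u'(t_i)-\frac{u(t_i)+u(t_i)^2}{t_i}+(m_r-z)u(t_i)\Big)\\
 +2\sum_{i<j}\frac{u(t_i)-u(t_j)}{t_i-t_j}.
\end{multline*}
\end{proposition}
\end{tcolorbox}

\begin{proof}
Let $Y$ consist of the first $r$ rows of $X$, and $X_b$ of the others. Put
\[
 Q=\diag\big((z-m_j)^{-1}\big)_{j>r},\quad H=X_b^TQX_b,\quad H_2=X_b^TQ^2X_b,\quad \Sigma=u(Y^TY).
\]
With $\psi(t)=u(t)/t$, define a field $v$ by
\[
 \dot Y=Y\psi(Y^TY),\qquad \dot X_b=-QX_bH^{-1}\Sigma .
\]
It preserves $X^TX$, since $Y^T\dot Y+X_b^T\dot X_b=0$. It is locally Lipschitz outside the set where $X_b$ loses rank. If $k=1$, then $v$ vanishes near that set. If $n>2k$, the set is algebraic of codimension $n-r-k+1\ge2$, so functions vanishing near it are dense in the Sobolev space $W^{1,2}$. As $U$ is bounded, it suffices by \eqref{eq:ibp} to show that $\dv_\mu v-\|v\|^2\ge U$ almost everywhere.

The field $\dot Y$ fixes the singular vectors of $Y$ and moves the singular value $c_i=\sqrt{t_i}$ with speed $u(t_i)/c_i$. In singular values, Lebesgue measure has density $\prod_ic_i^{k-r}\prod_{i<j}|c_i^2-c_j^2|$. The Euclidean divergence of $\dot Y$ is therefore
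\[
 \sum_i\Big(2u'(t_i)+(k-r-1)\frac{u(t_i)}{t_i}\Big)+2\sum_{i<j}\frac{u(t_i)-u(t_j)}{t_i-t_j}.
\]
Also $\|\dot Y\|^2=\sum_iu(t_i)^2/t_i$. In $-dV[v]=\Tr(X^T(M-zI)\dot X)$, the first $r$ rows contribute at least $(m_r-z)\sum_iu(t_i)$. So the terms coming from $\dot Y$ add up to at least $U$.

It remains to show that the terms coming from $\dot X_b$ have a non-negative sum. Their contribution to $-dV[v]$ is $\Tr(H^{-1}\Sigma(I-Y^TY))$. The linear maps $E\mapsto B_1EB_2$ and $E\mapsto B_1E^TB_2$ have traces $\Tr B_1\Tr B_2$ and $\Tr(B_1^TB_2)$. Hence the Euclidean divergence of $\dot X_b$ is
\[
 -\Tr Q\,\Tr(H^{-1}\Sigma)+\Tr(H^{-1}H_2H^{-1}\Sigma)+\Tr(H^{-1}H_2)\Tr(H^{-1}\Sigma).
\]
After subtracting $\|\dot X_b\|^2=\Tr(H^{-1}H_2H^{-1}\Sigma^2)$, the sum is at least
\[
 \Tr\Big(H^{-1}\,\Sigma\big((1-\Tr Q)I-Y^TY\big)\Big)+\Tr\big(H^{-1}H_2H^{-1}(\Sigma-\Sigma^2)\big).
\]
By the assumptions on $u$, each term is the trace of a product of two positive semidefinite matrices.
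\end{proof}

The second estimate limits the mass on unwanted eigenvectors near the top of $M_\beta$.

\begin{tcolorbox}
\begin{proposition}[Confinement]\label{prop:confine}
Let $\Gamma>0$, $s=s(z_*+\Gamma)$, $Q=((z_*+\Gamma)I-M_\beta)^{-1}$ and $F=\Tr(Z^TQZ)$. For every Lipschitz $h$,
\[
 \int Fh^2\,d\mu\le\frac{4ks}{\Gamma}\int h^2\,d\mu+\frac{16k^2}{\Gamma^3}\,\cE(h).
\]
\end{proposition}
\end{tcolorbox}

\begin{proof}
Put $H_p=X_\beta^TQ^pX_\beta$, so that $F=\Tr H_1$. Define a field $\xi$ by $\dot X_\alpha=0$ and
\[
 \dot X_\beta=QX_\beta H_2-Q^2X_\beta H_1 .
\]
It preserves $X^TX$, because $X^T\dot X=H_1H_2-H_2H_1$ is skew-symmetric. Its Euclidean divergence is $\Tr Q\Tr H_2-F\Tr Q^2$, as two terms $(k+1)\Tr H_3$ cancel. Moreover $-dV[\xi]=\|H_1\|^2-\Tr(X_\beta^TX_\beta H_2)$. We have $\Tr Q=1-s$, $\|Q\|_2\le1/\Gamma$, $\Tr Q^2\le s/\Gamma$ and $X_\beta^TX_\beta\preceq I$. Therefore
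\[
 \dv_\mu\xi\ge\frac{F^2}k-\frac{2s}{\Gamma}F,\qquad \|\xi\|\le2\Big(\frac F\Gamma\Big)^{3/2}.
\]
If $q_j$ are the diagonal entries of $Q$, then
\[
 dF[\xi]=2\Tr(H_2^2-H_3H_1)=-\sum_{j,l>k}q_jq_l(q_j-q_l)^2P_{jl}^2\le0 .
\]
Take $v=\theta\xi/F$ with $\theta=\Gamma^3/(8k)$. This field is homogeneous of degree one in $X_\beta$, hence Lipschitz, and
\[
 \dv_\mu v-\|v\|^2\ge\theta\Big(\frac Fk-\frac{2s}\Gamma\Big)-\frac{4\theta^2F}{\Gamma^3}=\frac\theta{2k}\Big(F-\frac{4ks}\Gamma\Big).
\]
Now apply \eqref{eq:ibp}.
\end{proof}

\subsection{Estimates for a single column}

We next show that $S_{ii}$ and $d_i^2$ both live on the scale $1/\omega_i$. The main step takes place on a sphere.

\begin{lemma}\label{lem:sphere}
Let $p\ge1$ and $0=b_0\le b_1\le\dots\le b_p$. Let $\pi$ be the law on the unit sphere of $\R^{p+1}$ with density proportional to $\exp(-\frac12\sum_jb_jx_j^2)$, and let $\omega>0$ solve $\sum_{j=0}^p(\omega+b_j)^{-1}=1$. Then
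\begin{enumerate}
\item[(a)] $\Var_\pi(g)\le\frac C\omega\int\|\grad g\|^2d\pi$ for every Lipschitz $g$ that is even in $x_0$;
\item[(b)] $\pi(\omega x_0^2\le\varepsilon)\le8\sqrt\varepsilon$ for all $\varepsilon>0$, and $\E_\pi xx^T\preceq\frac C\omega I$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, integrals and $\cE$ refer to $\pi$. Put $y=\sqrt\omega\,x_0$.

\emph{Small $y$.} Let $\varepsilon\le\frac12$. Apply Proposition~\ref{prop:push} with $k=r=1$, $M=-\diag(b_j)$, $z=\omega$, $s_1=1/\omega$ and
\[
 u(t)=\min\big\{\omega t/\sqrt\varepsilon,\ \sqrt{\omega t},\ 2(1-\omega t)_+\big\}.
\]
On the three pieces, $U/\omega$ is at least $\varepsilon^{-1/2}-2$, $-2$ and $-8$, respectively. Hence
\begin{equation}\label{eq:small}
 \int_{y^2\le\varepsilon}h^2\le\sqrt\varepsilon\Big(8\int h^2+\frac{\cE(h)}\omega\Big).
\end{equation}

\emph{Large $y$.} Let $Q=\diag((\omega+b_j)^{-1})_{j\ge0}$, $H=x^TQx$ and $t=x_0^2/(\omega H)\in[0,1]$. The field $\xi=e_0-x_0Qx/H$ is tangent to the sphere, and $\xi_0=1-t$. From $\Tr Q=1$ and $\|Qx\|^2\le H/\omega$ we obtain $\|\xi\|^2\le1-t$ and
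\[
 x_0\dv_\pi\xi=-y^2-t+2x_0^2\|Qx\|^2/H^2\le1-y^2 .
\]
For $R\ge3$, let $\varphi(y)$ be $(y/R)^3$ clipped to $[-1,1]$, and let $v=-\sqrt\omega\,\varphi(y)\xi$. Then
\[
 \omega^{-1}\big(\dv_\pi v-\|v\|^2\big)\ge-\varphi'+(y-1/y)\varphi-|\varphi| .
\]
The right side is at least $1$ for $|y|>R$. For $|y|<R$ it equals $R^{-3}(y^4-|y|^3-4y^2)\ge-9R^{-3}$. By \eqref{eq:ibp},
\begin{equation}\label{eq:large}
 \int_{|y|\ge R}h^2\le\frac9{R^3}\int h^2+\frac{\cE(h)}\omega .
\end{equation}

\emph{Intermediate $y$.} On the hemisphere $x_0>0$ use \eqref{eq:hess} with $k=1$ and $S=x_0^2$. It gives $\Phi''\ge\|\dot x\|^2/x_0^2$. So if $G$ is even in $x_0$ and $\int Gy^2=0$, then \eqref{eq:BL} yields $\int G^2y^2\le\omega^{-1}\int y^4\|\grad G\|^2$. Let
\begin{equation}\label{eq:chi}
 \chi(t)=\min\{1,(2-t)_+\},
\end{equation}
and take $G=h\,\chi(|y|/R)$. Here $h$ is $g$ minus the constant that makes $\int Gy^2=0$. We obtain
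\[
 \varepsilon\int_{\varepsilon\le y^2\le R^2}h^2\le32R^4\frac{\cE(g)}\omega+32R^2\int_{|y|\ge R}h^2 .
\]
Together with \eqref{eq:small} and \eqref{eq:large}, this gives
\[
 \int h^2\le\Big(8\sqrt\varepsilon+\frac9{R^3}\Big(1+\frac{32R^2}\varepsilon\Big)\Big)\int h^2+C(\varepsilon,R)\frac{\cE(g)}\omega .
\]
Choosing $\varepsilon$ small and then $R$ large proves (a).

Taking $h=1$ in \eqref{eq:small} gives the first part of (b), and taking $h=1$ in \eqref{eq:large} gives $\E x_0^2\le C/\omega$. For $j\ge1$, part (a) gives $\E x_j^2\le C/\omega$. The matrix $\E xx^T$ is diagonal by symmetry.
\end{proof}

\begin{tcolorbox}
\begin{proposition}[Column scales]\label{prop:columns}
Let $i\le k$ and $\varepsilon,R>0$. Then $\E_\mu S_{ii}\le C_k/\omega_i$, and every Lipschitz $h$ on $\Gr(n,k)$ satisfies
\begin{align}
 \int_{\omega_id_i^2\le\varepsilon}h^2\,d\mu&\le16\sqrt{k\varepsilon}\int h^2\,d\mu+\frac C{\omega_i}\cE(h),\label{eq:colsmall}\\
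 \int_{\omega_iS_{ii}\ge R}h^2\,d\mu&\le C_ke^{-c\sqrt R}\int h^2\,d\mu+\frac C{\omega_i}\cE(h).\label{eq:collarge}
\end{align}
\end{proposition}
\end{tcolorbox}

\begin{proof}
We use the measure $\tilde\mu$ of Lemma~\ref{lem:coords} and condition on all columns except $x=(L_i,Z_i)$. Then $x$ lies on the unit sphere of a space $\mathcal W$ of dimension $n-k+1$. Its density is proportional to $\exp(-\frac12x^TBx)$, where $B$ is the compression of $\diag(0_k,m_iI-M_\beta)$ to $\mathcal W$.

Let $e_0\in\R^k\oplus0$ be a unit vector orthogonal to the other columns of $L$. It lies in $\mathcal W$ and in the kernel of $B$. The coordinate $x_0=e_0^Tx$ satisfies $|x_0|=d_i$, and every function of $Z$ is even in $x_0$. We are thus in the setting of Lemma~\ref{lem:sphere}. By Cauchy interlacing, the eigenvalues $b_j$ of $B$ satisfy, for all $\omega>0$,
\[
 \frac1\omega+\sum_{j>k}\frac1{\omega+m_i-m_j}\le\sum_j\frac1{\omega+b_j}\le\frac k\omega+\sum_{j>k}\frac1{\omega+m_i-m_j}.
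\]
The parameter $\omega$ of that lemma therefore lies in $[\omega_i,k\omega_i]$, whatever the other columns are.

By Lemma~\ref{lem:sphere}(b), the conditional probability of $\{\omega_id_i^2\le\varepsilon\}$ is at most $8\sqrt{k\varepsilon}$, and the conditional mean of $S_{ii}=\|L_i\|^2$ is at most $Ck/\omega_i$. A Poincar\'e inequality $\Var\le\kappa\,\cE$ implies that a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $Ce^{-ct/\sqrt\kappa}$ \cite[Sec.~4.4]{BGL}. We apply this to $\|L_i\|$ on the hemisphere $x_0\ge0$. It bounds the conditional probability of $\{\omega_iS_{ii}\ge R\}$ by $C_ke^{-c\sqrt R}$.

For any event $T$ under a probability measure $\pi$,
\[
 \int_Th^2\,d\pi\le2\pi(T)\int h^2\,d\pi+2\Var_\pi(h).
\]
We use this conditionally, bound the variance by Lemmas~\ref{lem:sphere}(a) and~\ref{lem:coords}(c), and average over the other columns.
\end{proof}

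\section{Convergence of noisy Riemannian steepest descent}

We can now state the main result.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
For every $k\ge1$ there are constants $c_k,C_k>0$ such that, for all $n>k$, all symmetric $A\in\R^{n\times n}$ and all $\tau>0$, the spectral gap $\rho$ of \eqref{eq:sde} satisfies
\[
 c_k\,\delta_\tau\le\rho\le C_k\,\delta_\tau .
\]
Moreover, there are absolute constants $c,C>0$ such that $\rho\ge c\,\delta_\tau/k$ whenever $\lambda_k-\lambda_*>Ck^2w$.
\end{theorem}
\end{tcolorbox}

In the notation of Section~\ref{sec:background}, we have to compare $\gap(\mu)$ with $D$.

\subsection{Lower bound on the rate}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
We may assume $n>2k$. Indeed, append $k$ equal eigenvalues to $A$ and let them tend to $-\infty$. Then $z_*$, $\sigma$ and $D$ converge to their original values. The Gibbs measure on $\Gr(n+k,k)$ converges weakly to $\mu$ on the submanifold $\Gr(n,k)$, because the new factor in its density is $O(n)$-invariant and concentrates there. Every smooth function on $\Gr(n,k)$ has a smooth extension with zero normal derivative, so the Poincar\'e inequality passes to the limit.

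We use parameters $\varepsilon\in(0,1)$, $R\ge1$ and $K\ge16k$. They will be fixed in this order, depending only on $k$. Integrals are taken with respect to $\mu$.

\emph{Step 1: splitting the wanted eigenvalues.}
Among the $k+1$ disjoint intervals $(4^lK\sigma,4^{l+1}K\sigma)$, $0\le l\le k$, one contains none of the numbers $m_i-z_*$, $i\le k$. Choose the first such $l$, and let $r$ be the number of indices $i$ with $m_i-z_*\ge4^{l+1}K\sigma$. By Lemma~\ref{lem:scalar}(c),
\begin{equation}\label{eq:fluid}
 D\le(4^kK+2)^2\,\omega_i\qquad(r<i\le k).
\end{equation}
If $r=0$, all objects and terms below that involve the first $r$ columns are omitted. Otherwise put
\[
 \Gamma=\tfrac12(m_r-z_*),\quad z=z_*+\Gamma,\quad s=s(z),\quad Q=(zI-M_\beta)^{-1}.
\]
Then $\Gamma\ge2K\sigma$, and Lemma~\ref{lem:scalar}(a) gives $s\ge1/(2\sigma)$. Thus
\begin{equation}\label{eq:cond}
 s\Gamma\ge K,\qquad D\le3\Gamma,\qquad m_r-z=\Gamma,\qquad z-m_{r+1}\ge\Gamma/2 .
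\end{equation}
Let $S_r$ be the leading $r\times r$ block of $S$, and let $t_{\min}$ be its smallest eigenvalue. Put
\[
 F_r=\sum_{i\le r}Z_i^TQZ_i,\qquad \Lambda=\frac k\Gamma+\sum_{r<i\le k}\frac R{\omega_i}.
\]
By \eqref{eq:fluid} and \eqref{eq:cond}, it suffices to prove $\Var_\mu(g)\le C_k\Lambda\,\cE(g)$ for smooth $g$.

\emph{Step 2: two exceptional sets.}
By \eqref{eq:cond},
\[
 1-\sum_{j>r}(z-m_j)^{-1}\ge s-2k/\Gamma\ge s/2 .
\]
Apply Proposition~\ref{prop:push} with $s_1=s/2$ and $u(t)=\min\{\Gamma t/8,\ 1/2,\ (1-2t/s)_+\}$. Note that $4/\Gamma\le s/4$. The summand of $U$ belonging to $t_i$ is at least $\Gamma/16$ when $t_i<s/4$, and at least $-7/s$ otherwise. Each pair contributes at least $-4/s$. Hence, for every Lipschitz $h$,
\begin{equation}\label{eq:ex1}
 \int_{t_{\min}<s/4}h^2\le\frac{112k^2}K\int h^2+\frac{16}\Gamma\cE(h).
\end{equation}
Since $F_r\le F$, Proposition~\ref{prop:confine} gives
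\begin{equation}\label{eq:ex2}
 \int_{F_r>32ks/\Gamma}h^2\le\frac18\int h^2+\frac1\Gamma\cE(h).
\end{equation}
With $\chi$ as in \eqref{eq:chi}, define
\[
 \chi_1=\prod_{r<i\le k}\chi\Big(\frac{\omega_iS_{ii}}R\Big),\qquad
 \chi_2=\chi\Big(\frac s{4t_{\min}}\Big)\,\chi\Big(\frac{\Gamma F_r}{32ks}\Big).
\]
On the support of $\chi_1\chi_2$ we have
\begin{equation}\label{eq:core}
 S_{ii}\le\frac{2R}{\omega_i}\quad(i>r),\qquad t_{\min}\ge\frac s8,\qquad F_r\le\frac{64ks}\Gamma .
\end{equation}

\emph{Step 3: comparing the two metrics.}
Assume \eqref{eq:core} and $\Phi''[\dot Z]\le1$. Since $m_i\ge z$ for $i\le r$, the first term of \eqref{eq:hess} gives $\sum_{i\le r}\dot Z_i^TQ^{-1}\dot Z_i\le1$. Using $\|Q\|_2\le1/\Gamma$, we get
\begin{equation}\label{eq:dot1}
 \sum_{i\le r}\|\dot Z_i\|^2\le\frac1\Gamma,\qquad\|\dot S_r\|\le2\sqrt{F_r},\qquad|\dot F_r|\le\frac{2\sqrt{F_r}}\Gamma .
\end{equation}
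The other two terms of \eqref{eq:hess}, together with $e_ie_i^T\preceq S_{ii}S^{-1}$, give
\begin{equation}\label{eq:dot2}
 \|\dot Z_i\|^2\le S_{ii},\qquad|\dot S_{ii}|\le\sqrt2\,S_{ii}.
\end{equation}

Write $S=L^TL$ with $L$ upper triangular, and put $W=L^{-T}\dot SL^{-1}$. Then $\|W\|^2\le2$ by \eqref{eq:hess}. For the block sizes $(r,k-r)$, let $N$ be the block upper triangular matrix with symmetric diagonal blocks and $N+N^T=W$. Then $\|N\|\le1$, and $\dot L=NL$ satisfies $\dot S=L^T\dot L+\dot L^TL$.

Let $L^{(r)}$ be the leading $r\times r$ block of $L$. The first $r$ columns of $\dot L$ consist of $\frac12(L^{(r)})^{-T}\dot S_r$ and zeros. Their squared norm is at most $F_r/t_{\min}\le Ck/\Gamma$. A column with index $i>r$ has squared norm at most $\|L_i\|^2=S_{ii}$. By Lemma~\ref{lem:coords}(c), the squared speed of $\cX(Z)$ is thus at most $C\Lambda$. Consequently, wherever \eqref{eq:core} holds,
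\begin{equation}\label{eq:dual1}
 |dg|_*^2\le C\Lambda\,\|\grad g\|^2 .
\end{equation}
Let $T$ be the event that $\omega_iS_{ii}\ge R$ for some $i>r$. From \eqref{eq:dot1}, \eqref{eq:dot2} and $s\Gamma\ge K$ we also obtain, under \eqref{eq:core},
\begin{equation}\label{eq:dual2}
 |d\chi_1|_*\le Ck\,\mathbf 1_T,\qquad|d\chi_2|_*+|d\log\det S_r|_*\le\frac{Ck}{\sqrt K}.
\end{equation}

\emph{Step 4: the Brascamp--Lieb inequality.}
Let $G=h\chi_1\chi_2(\det S_r)^{-1/2}$, where $h$ is $g$ minus a constant chosen so that $G$ has mean zero under $\nu$. Put
\[
 J=\frac{\det S}{\det S_r}\prod_{i>r}\omega_i=\prod_{i>r}\omega_iL_{ii}^2 .
\]
We have $d_i^2\le L_{ii}^2\le S_{ii}$, so $J\le(2R)^{k-r}$ under \eqref{eq:core}. The measure $(\det S_r)^{-1}\nu$ is proportional to $J\mu$. Hence \eqref{eq:BL}, \eqref{eq:dual1} and \eqref{eq:dual2} give
\begin{equation}\label{eq:coreBL}
 \int h^2\chi_1^2\chi_2^2J\le C(2R)^{k-r}\Big(\Lambda\,\cE(g)+k^2\int_Th^2+\frac{k^2}K\int h^2\Big).
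\end{equation}

\emph{Step 5: choice of the parameters.}
We have $\chi_1^2\chi_2^2J\ge\varepsilon^{k-r}$ outside the sets in \eqref{eq:ex1} and \eqref{eq:ex2} and the sets in \eqref{eq:colsmall} and \eqref{eq:collarge} with $i>r$. Combining these estimates with \eqref{eq:coreBL} yields
\[
 \int h^2\le\vartheta\int h^2+C(k,\varepsilon,R)\,\Lambda\,\cE(g),
\]
where
\[
 \vartheta=\frac18+16k\sqrt{k\varepsilon}+\Big(\frac{2R}\varepsilon\Big)^k\Big(C_ke^{-c\sqrt R}+\frac{Ck^2}K\Big).
\]
Choose $\varepsilon$ small, then $R$ large, and then $K$ large, so that $\vartheta\le\frac12$. Since $\Var_\mu(g)\le\int h^2$, this proves $\gap(\mu)\ge c_kD$.

Finally, suppose that $m_k-z_*>4K\sigma$. Then $l=0$ and $r=k$, so $J=\chi_1=1$ and the parameters $\varepsilon,R$ do not occur. The same estimates give
\[
 \int h^2\le\Big(\frac18+\frac{Ck^2}K\Big)\int h^2+\frac{Ck}\Gamma\cE(g).
\]
Taking for $K$ a large absolute multiple of $k^2$ proves the last assertion of the theorem.
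\end{proof}

\subsection{Upper bound on the rate}

Our test function will be supported where one wanted eigenvector is almost absent from the subspace. This region can have very small mass, so we reach it by lowering the corresponding eigenvalue. For this we need a bound on the rows of $X$ that holds for every matrix.

\begin{lemma}\label{lem:rows}
Let $\zeta=m_k+\omega_k$. If $m_j<\zeta$, then
\[
 \mu\Big(P_{jj}\le\frac{C_k}{\zeta-m_j}\Big)\ge\frac12 .
\]
\end{lemma}

\begin{proof}
If $j\le k$, then $\omega_j\ge\zeta-m_j$, and the claim follows from Proposition~\ref{prop:columns} and Markov's inequality.

Let $l\le k<j$. Along the rotation of rows $l$ and $j$ we have $\dot P_{ll}=2P_{lj}=-\dot P_{jj}$ and $\dot P_{lj}=P_{jj}-P_{ll}$. Integrating by parts,
\begin{equation}\label{eq:rot}
 (m_l-m_j)\,\E P_{lj}^2=\E P_{ll}-\E P_{jj}.
\end{equation}
In particular $\E P_{jj}\le\E P_{kk}\le C_k/\omega_k$. This settles the case $\omega_k\ge m_k-m_j$.

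In the remaining case $\zeta-m_j\le2(m_k-m_j)$. Put $\Omega=\diag(\omega_1,\dots,\omega_k)$ and $x=X^Te_j$. By \eqref{eq:rot} and Proposition~\ref{prop:columns},
\[
 \E\|\Omega^{1/2}X_\alpha x\|^2=\sum_{l\le k}\omega_l\,\E P_{lj}^2\le\frac{C_k}{m_k-m_j}.
\]
By \eqref{eq:colsmall} with $h=1$, the quantity $\|(\Omega^{1/2}X_\alpha)^{-1}\|^2=\sum_l1/(\omega_ld_l^2)$ is at most $C_k$ with probability at least $3/4$. Since $P_{jj}=\|x\|^2$, Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $i\le k$ minimize $|m_i-z_*|$. Then $\omega_i\le2D$ by Lemma~\ref{lem:scalar}(b). As $d_i^2\le P_{ii}$, inequality \eqref{eq:colsmall} with $h=1$ provides $\varepsilon_k>0$ such that
\begin{equation}\label{eq:half}
 \mu(P_{ii}\le\varepsilon_k/D)\le\tfrac12 .
\end{equation}

For $t\ge2D$, let $\mu'\propto e^{-tP_{ii}/2}\mu$. This is the Gibbs measure of the matrix $M'$ obtained by replacing $m_i$ with $m_i-t$. The number $\zeta'$ that Lemma~\ref{lem:rows} associates with $M'$ is the largest solution of $\sum(\zeta'-m')^{-1}=1$, where the sum runs over the $n-k+1$ smallest eigenvalues $m'$ of $M'$. These include $m_{k+1},\dots,m_n$, so $\zeta'>z_*$. Therefore $\zeta'-(m_i-t)\ge t-D\ge t/2$, and Lemma~\ref{lem:rows} gives
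\[
 \mu'(P_{ii}\le a)\ge\tfrac12,\qquad a=C_k/t .
\]
It follows that
\begin{equation}\label{eq:doubling}
 \mu(P_{ii}\le4a)\le e^{2ta}\int e^{-tP_{ii}/2}\,d\mu\le2e^{2ta}\,\mu(P_{ii}\le a).
\end{equation}

Take for $t$ a multiple of $D$, depending only on $k$, such that $4a\le\varepsilon_k/D$. The function $g=(2\sqrt a-\sqrt{P_{ii}})_+$ is $1$-Lipschitz, so $\cE(g)\le\mu(P_{ii}\le4a)$. By \eqref{eq:half}, its support has measure at most $\frac12$. Hence $\Var_\mu(g)\ge\frac12\E g^2\ge\frac a2\,\mu(P_{ii}\le a)$. With \eqref{eq:doubling} we conclude that $\gap(\mu)\le4e^{2ta}/a\le C_kD$.
\end{proof}

\subsection{Consequences for convergence}

\begin{corollary}\label{cor:conv}
Let $\mu_t$ be the law of $\cX_t$ in \eqref{eq:sde}. Then
\[
 \chi^2(\mu_t\,\|\,\mu)\le e^{-2c_k\delta_\tau t}\,\chi^2(\mu_0\,\|\,\mu)
\]
for all $t\ge0$, and
\[
 c_k\delta_\tau\le\lim_{t\to\infty}-\frac1t\log\,\sup_{\cX_0}\|\mu_t-\mu\|_{\mathrm{TV}}\le C_k\delta_\tau .
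\]
\end{corollary}

\begin{proof}
The first claim is the spectral theorem. The transition density at time one is bounded, so the total variation distance is $O(e^{-\rho t})$ uniformly in $\cX_0$, with a constant that depends on $A$, $k$ and $\tau$. Testing against an eigenfunction for $\rho$ shows that the limit equals $\rho$.
\end{proof}

The next corollary expresses the rate in terms of the ordinary eigengap.

\begin{tcolorbox}
\begin{corollary}\label{cor:gap}
\begin{enumerate}
\item[(a)] For all $n$, $A$ and $\tau$, we have $\rho\ge c_k\max\{\tau,\sqrt{\tau\delta}\}$.
\item[(b)] If $\delta>0$ and $\sum_{j>k}\tau/(\lambda_k-\lambda_j)\le1-\varepsilon$ with $0<\varepsilon<1$, then $c_k\varepsilon\delta\le\rho\le C_k\delta$.
\end{enumerate}
\end{corollary}
\end{tcolorbox}

\begin{proof}
By \eqref{eq:sigma}, $D\ge1$ and
\[
 \delta/\tau\le a_{k+1}+\min_{i\le k}|m_i-z_*|\le\sigma^2+\min_{i\le k}|m_i-z_*|\le D^2 .
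\]
This proves (a). For (b), note that $\lambda_k-\varepsilon\delta-\lambda_j\ge(1-\varepsilon)(\lambda_k-\lambda_j)$ for $j>k$. Hence $\lambda_*\le\lambda_k-\varepsilon\delta$. Together with $w\le\lambda_*-\lambda_{k+1}$, this gives $\varepsilon\delta\le\delta_\tau\le\delta$.
\end{proof}

\section{An example}\label{sec:example}

Let $\lambda_k>0$ and $\lambda_{k+1}=\dots=\lambda_n=0$. Then $\lambda_*=(n-k)\tau$ and
\[
 \delta_\tau=\tau\sqrt{n-k}+\min_{i\le k}|\lambda_i-(n-k)\tau| .
\]
At the noise level $\tau=\lambda_i/(n-k)$, the effective eigengap drops to $\lambda_i/\sqrt{n-k}$. For $i=k$ this equals $\sqrt{\tau\delta}$, while $\delta/\tau=n-k$ is arbitrarily large. So the exponent in Corollary~\ref{cor:gap}(a) is optimal, and no bound $\rho\ge c_k\delta$ holds at the threshold $\varepsilon=0$ of part (b).

The table evaluates the formula for $k=2$, $\lambda_1=2$, $\lambda_2=1$ and $n-k=10^6$.

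\begin{center}
\begin{tabular}{lccccc}\toprule
$(n-k)\tau$ & $0.5$ & $1$ & $1.5$ & $2$ & $3$\\ \midrule
$\delta_\tau$ & $0.5005$ & $0.001$ & $0.5015$ & $0.002$ & $1.003$\\ \bottomrule
\end{tabular}
\end{center}

The second collapse is caused by $\lambda_1$, which does not enter the ordinary eigengap.

\section{Conclusion and future work}

For fixed $k$, we have determined the order of the convergence rate of the noisy steepest descent flow for every symmetric matrix and every noise level. The role that $\delta$ plays in \cite{AV} passes to the effective eigengap \eqref{eq:effective}.

The main remaining question is to find a formula that is accurate uniformly in $k$. Passing to orthogonal complements exchanges $(A,k)$ with $(-A,n-k)$ and preserves the rate, so such a formula should treat wanted and unwanted eigenvalues symmetrically. It would also be useful to bound the initial transient in terms of $\delta_\tau$, and to find the largest step size for which the discrete iteration keeps the same rate.

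\end{document}
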